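# Generating Exact Labels from an Unknown Logistic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether examples from an unknown logistic or softmax model can be turned into labels for new points that follow the true conditional law *exactly*. The learner may abstain, but the labels it outputs must be independent and correctly distributed for every value of the parameter. For noiseless halfspaces this is reliable learning, which needs exponentially many examples in the dimension $d$. We show that logistic noise removes this barrier. For features in $\{-M,\dots,M\}^d$, bounded logits and any covariate distribution, $O(m+d\log(dM/\varepsilon)/\varepsilon)$ examples suffice to label $m$ new points exactly while abstaining on an expected fraction $\varepsilon$. We prove a lower bound of $\Omega(m+d\log(dM)/\varepsilon)$. For real features, total variation error $\eta$ costs only a factor logarithmic in $1/\eta$. Finally, we show that a stochastic linear softmax expert can be imitated over horizon $H$ from $n$ demonstrations with expected suboptimality $\tilde O(dH^2/n)$, which extends a fast rate known for tabular experts. The results concern sample complexity, and our algorithm takes time exponential in $d$.

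## 1 Introduction

In logistic regression, a point $x\in\mathbb R^d$ receives the label $1$ with probability $\mu(\langle\theta,x\rangle)$, where $\mu(u)=1/(1+e^{-u})$ and $\theta$ is unknown. This model and its softmax extension are often used to *generate* labels, as in synthetic data and imitation learning. The usual method estimates $\theta$ and samples from the fitted model. The generated labels then inherit the bias of the estimate and are correlated through its error.

An alternative is to allow abstention and demand no error at all. A learner with this guarantee can pass its abstentions to the true labeler, and the completed labels are distributed as if the true labeler had produced all of them. How many examples does such a learner need?

Two earlier lines of work address special cases. For deterministic labels, the requirement is the reliable learning of Rivest and Sloan (1988), for which distribution-free results are largely negative (Kivinen 1995; El-Yaniv and Wiener 2010). For instance, every vertex of the Boolean cube can be cut off by a halfspace, so a learner that has seen only negative labels must abstain on every new vertex. For random labels, Bernoulli factories (von Neumann 1951; Keane and O'Brien 1994) and perfect sampling from comparisons (Fotakis et al. 2022) give exact outputs by using repeated flips of the same coins. In regression, however, a covariate need not repeat until the sample is exponentially large. To our knowledge, no subexponential distribution-free bound was known, even for a single new point. Appendix B reviews the literature further.

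We determine the sample complexity of this problem for bounded logits. Our contributions are as follows.

**An exact labeler with nearly linear sample complexity** (Section 2). Our algorithm, CASH (CAScade of Harmonic withdrawals), never estimates $\theta$. It stores examples in sufficient statistics and later extracts labels from them at other points. When logits are bounded by $B$, put $\kappa=2\sinh(B)/B$. From $n$ examples, CASH handles $\Omega(n/\kappa)$ queries with abstention rate $O(\kappa d\log(nM)/n)$. It also handles softmax models and covariate shift.

**Imitation without distribution shift** (Section 3). Rajaraman et al. (2020) showed that stochastic tabular experts can be imitated at rate $\tilde O(1/n)$ in expectation. Foster et al. (2024) obtained $1/\sqrt n$ for general stochastic classes and suggested that the faster rate is particular to the tabular case. We prove the faster rate for linear softmax experts with bounded logits, in arbitrary environments.

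**Matching lower bounds** (Section 4). Every exact labeler has worst-case abstention rate $\Omega(\min\{1,\kappa d\log(dM)/n\})$ for large $d$ and $B\le\sqrt d$. The dependence on dimension, feature precision and noise is therefore unavoidable.

## 2 Exact Labeling for Softmax Models

There are $K\ge2$ labels and a known feature map $\phi(x,y)\in\{-M,\dots,M\}^d$. For an unknown $\theta\in\mathbb R^d$,
$$p_\theta(y\mid x)=\frac{e^{\langle\theta,\phi(x,y)\rangle}}{\sum_{y'}e^{\langle\theta,\phi(x,y')\rangle}}.$$
Logistic regression is the case $K=2$, $\phi(x,1)=x$, $\phi(x,0)=0$. Any fixed-point features can be made integral by rescaling $\theta$.

A *labeler* receives $n\ge2$ examples $(x_i,y_i)$, whose labels $y_i\sim p_\theta(\cdot\mid x_i)$ are conditionally independent. For each of $m$ queries $z_t$, it outputs $\hat y_t$, which is a label or the symbol $\bot$.

**Definition 1.** A labeler is *exact* if the following holds for every $\theta\in\mathbb R^d$ and all fixed $x_1,\dots,x_n,z_1,\dots,z_m$. Given the answered set $\mathcal A=\{t:\hat y_t\ne\bot\}$, the outputs $(\hat y_t)_{t\in\mathcal A}$ are independent and $\hat y_t\sim p_\theta(\cdot\mid z_t)$.

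Probabilities here are over the training labels and the labeler's coins. Replacing each $\bot$ by a fresh true label gives the *completed labels*. For an exact labeler their law is $\prod_t p_\theta(\cdot\mid z_t)$.

To measure performance, we draw $x_i\sim\mathcal D$ and $z_t\sim\mathcal Q$, all independently, from unknown distributions. The *abstention rate* is $1-\mathbb E|\mathcal A|/m$.

**Notation.** Logarithms are natural, and $\operatorname{Ent}$ is Shannon entropy. The logit gap at $x$ is
$$\Delta(x)=\max_{y,y'}\langle\theta,\phi(x,y)-\phi(x,y')\rangle.$$
For a threshold $B\ge0$, we write
$$\kappa=\frac{2\sinh B}{B},\qquad L=d\log(2nM+1),\qquad c=\frac1{2K},$$
with $\kappa=2$ when $B=0$.

**Reservoirs.** A *reservoir* consists of a nonzero, finitely supported weight function $N:\mathbb Z^d\to[0,\infty)$ and a state $T$ in its support. We will maintain the invariant that, whatever $\theta$ is, the state has law
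$$P_N(u)\propto N(u)e^{\langle\theta,u\rangle}.$$
The algorithm knows $N$ and $T$, but not $P_N$. An empty reservoir has $N=\mathbf 1_{\{0\}}$ and $T=0$. There are two operations.

- **Deposit$(x,y)$.** Replace $T$ by $T+\phi(x,y)$, and replace $N$ by $\sum_{y'}N(\cdot-\phi(x,y'))$.
- **Withdraw$(z)$.** Write $\phi_y=\phi(z,y)$ and define
$$A(u)=\Big(\sum_y\frac1{N(u+\phi_y)}\Big)^{-1},$$
with $A(u)=0$ if any denominator vanishes. Select label $y$ with probability $cA(T-\phi_y)/N(T)$. If $y$ is selected, return it and replace $(N,T)$ by $(A,T-\phi_y)$. If no label is selected, return $\bot$, keep $T$, and replace $N$ by $N-c\sum_yA(\cdot-\phi_y)$.

Since $A(T-\phi_y)\le N(T)$, the selection probabilities sum to at most $1/2$.

**Intuition from one coin.** Suppose that $k$ binary labels have been deposited at $x=1$. Then $N(u)=\binom ku$, and the query $z=1$ gives $A(u)=\frac{k}{k+1}\binom{k-1}u$. A successful withdrawal thus removes a uniformly random label from an urn. In general the query is not among the deposited points, and the harmonic sum plays the role of the smaller urn.

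Two quantities describe how close $P_N$ is to being invariant under the shifts $\phi(z,y)$:
$$\chi_N(z)=1-\sum_u\Big(\sum_y\frac{p_\theta(y\mid z)}{P_N(u+\phi(z,y))}\Big)^{-1},\qquad \iota_N(z)=I\big(Y;\,T+\phi(z,Y)\big).$$
In the mutual information, $T\sim P_N$ and $Y\sim p_\theta(\cdot\mid z)$ are independent. A harmonic mean is at most the corresponding arithmetic mean, so $\chi_N(z)\in[0,1]$.

**Lemma 1.** *Let $T\sim P_N$, and let $N'$ denote the updated weights.*

1. *After Deposit$(x,Y)$ with an independent $Y\sim p_\theta(\cdot\mid x)$, the state has law $P_{N'}$.*
2. *Withdraw$(z)$ returns $y$ with probability $c(1-\chi_N(z))p_\theta(y\mid z)$. Given any return value, including $\bot$, the new state has law $P_{N'}$.*

**Lemma 2.** *A deposit at $x$ increases $\operatorname{Ent}(P_N)$ by $\iota_N(x)$ and does not increase $\iota_N(z)$ for any $z$. A withdrawal at $z$ decreases $\operatorname{Ent}(P_N)$ by at most $2c\chi_N(z)$ in expectation.*

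**Lemma 3.** *If $\Delta(z)\le B$, then $\chi_N(z)\le(K-1)\kappa\,\iota_N(z)$.*

These lemmas explain the method. If withdrawals at typical points are difficult, then deposits at typical points increase the entropy. If deposits are sufficiently more frequent than withdrawals, that increase cannot be undone. The entropy never exceeds $L$, so withdrawals can be difficult only rarely.

### 2.1 From one reservoir to a cascade

A single withdrawal succeeds with probability at most $c$. CASH therefore offers each query to a sequence of reservoirs. Few queries reach the later ones, so those need few deposits.

> **Algorithm 1: CASH**
>
> 1. Set $J=\lceil4K\log n\rceil$, $\gamma=1-c/4$ and $r_j=\frac n{2m}(1-\gamma)\gamma^{j-1}$ for $j\le J$. Create $J$ empty reservoirs.
> 2. For each $t\le m$ and $j\le J$, set $G_{t,j}=\lfloor r_j\rfloor$ if $r_j\ge1$. Otherwise draw $G_{t,j}\sim\mathrm{Bernoulli}(r_j)$ independently. If $\sum_{t,j}G_{t,j}>n$, abstain on all queries and stop.
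> 3. For $t=1,\dots,m$:
>    - For each $j$, deposit the next $G_{t,j}$ unused examples in reservoir $j$.
>    - Call Withdraw$(z_t)$ on reservoirs $1,2,\dots,J$ until one returns a label. Output that label, or $\bot$ if all calls fail.

**Theoretical guarantees.** The algorithm needs none of $\theta$, $\mathcal D$, $\mathcal Q$, $B$ or the constant $W$ below.

**Theorem 4.** *CASH is exact. Suppose further that $d\mathcal Q/d\mathcal D\le W$ and that $n\ge2^{11}K^2\kappa Wm$. Then its abstention rate is at most*
$$2\,\mathcal Q(\Delta>B)+2^{12}\,\frac{K^3\kappa W\,d\log(2nM+1)}{n}.$$

For logistic regression with $\mathcal Q=\mathcal D$ and $|\langle\theta,x\rangle|\le B$, abstention rate $\varepsilon\le1/2$ is thus attained with
$$n=O\Big(\kappa m+\frac{\kappa d}{\varepsilon}\log\frac{\kappa dM}{\varepsilon}\Big).\tag{1}$$
The costs of $m$ and $d$ add. Using a separate sample for each query would multiply them.

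Exactness is impossible for continuously distributed features (Section 4), but rounding gives very small error.

**Corollary 5.** *Let $\phi$ take values in $[-1,1]^d$, and let $\|\theta\|_1\le S$ for a known $S\ge1$. Fix $\eta\in(0,1)$, and assume $d\mathcal Q/d\mathcal D\le W$ and $n\ge2^{13}K^2\kappa Wm$. On suitably rounded features, CASH has completed labels within total variation $\eta$ of $\prod_tp_\theta(\cdot\mid z_t)$. Its abstention rate is at most*
$$2\,\mathcal Q(\Delta>B)+O\big(K^3\kappa Wd\log(nS/\eta)/n\big).$$

**Remark 1.** Sampling independently from a fitted model needs $n=\Omega(1/\eta)$, however the fit is debiased. Consider two queries at one coin of bias $p$, with estimate $\hat p$. Joint error $\eta$ implies
$$\mathbb E(\hat p-p)^2=(\mathbb E\hat p^2-p^2)-2p(\mathbb E\hat p-p)\le3\eta,$$
while the minimax risk over $p\in[1/4,3/4]$ is $\Omega(1/n)$.

## 3 Imitation Without Distribution Shift

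An episode has $H$ steps. At step $h$, an unknown environment draws a context from an arbitrary law that may depend on the whole past. The expert then draws an action from $p_{\theta_h}(\cdot\mid\text{context})$. The learner observes $n$ independent expert episodes and must act in a new one.

For each $h$, we run a copy of CASH with $m=1$ on the $n$ context–action pairs observed at step $h$. Each copy is queried once during the new episode.

**Theorem 6.** *Suppose that all logit gaps along expert episodes are at most $B$ almost surely, and put*
$$\delta=2^{12}\,\frac{K^2\kappa\,Hd\log(2nM+1)}{n}.$$

1. *If the learner asks the expert whenever CASH abstains, its episode has exactly the law of an expert episode. It asks at least once with probability at most $\delta$.*
2. *If it instead takes an arbitrary action whenever CASH abstains, the law of its episode is within total variation $\delta$ of the expert's. For any rewards in $[0,1]$ per step, its expected return is within $H\delta$ of the expert's.*

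*Both laws include the randomness of the demonstrations.*

Part 2 is fully offline. For fixed $K$ and $B$, its rate $\tilde O(dH^2/n)$ has the same form as the rates for tabular experts (Rajaraman et al. 2020) and deterministic linear experts (Rajaraman et al. 2021). It is a statement about expectations, so it is consistent with the $1/\sqrt n$ lower bounds of Foster et al. (2024), which hold with constant probability.

Part 1 does not follow from a union bound in Theorem 4. The learner's early actions depend on the demonstrations, so its later queries are not independent of the training sample. The proof handles this by a change of measure.

## 4 On the Dependence on Dimension, Precision and Noise

We now restrict to logistic regression. Exactness imposes an arithmetic constraint on every labeler.

**Lemma 7.** *Fix the covariates and queries. If an exact labeler answers $z_t$ with positive probability on training labels $y\in\{0,1\}^n$, then some $y'\in\{0,1\}^n$ satisfies*
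$$\sum_i(y_i'-y_i)x_i=\pm z_t.$$

The lemma also holds for real features. If $\mathcal Q$ has no atoms, an exact labeler must therefore abstain almost surely. For integer features, counting these relations gives the following bound.

**Theorem 8.** *There is an absolute constant $d_0$ such that the following holds for all $d\ge d_0$, $M\ge1$ and $0\le B\le\sqrt d$. For every exact labeler there are $\theta$ and $\mathcal D=\mathcal Q$ on $\{-M,\dots,M\}^d$, with $|\langle\theta,x\rangle|\le B$ almost surely, for which the abstention rate is at least*
$$\max\Big\{1-\frac nm,\ \ \frac12\min\Big\{1,\frac{\kappa\,d\log(dM)}{800\,n}\Big\}\Big\}.$$

In this range of parameters, if $2^{13}\kappa m\le n\le(dM)^{O(1)}$, the minimax abstention rate is therefore
$$\Theta\Big(\min\Big\{1,\frac{\kappa\,d\log(dM)}n\Big\}\Big).$$
For fixed $B$ and $(dM)^{-O(1)}\le\varepsilon\le1/4$, Theorem 8 and (1) give sample complexity $\Theta(m+d\log(dM)/\varepsilon)$ for every $m$.

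Up to constants, $1/\kappa$ is the entropy of a label with logit $B$. Exact labeling thus becomes possible when the total entropy of the training labels reaches order $d\log(dM)$. This also explains why the problem becomes hard as the noise disappears.

# Supplementary Material

## A Limitations

CASH stores tables with up to $(2nM+1)^d$ entries. We do not know whether an efficient exact labeler exists. Exactness requires a correctly specified model. The generated labels are independent of one another but not of the training labels, so they cannot be treated as additional data.

We have not optimized the powers of $K$. The lower bound does not show that the factor $\kappa$ multiplying $m$ in (1) is necessary. For $n$ superpolynomial in $dM$, the gap between $\log(nM)$ and $\log(dM)$ remains.

## B Related work

Pairing outcomes whose likelihood ratio has the desired form goes back to von Neumann (1951). Elias (1972) and Peres (1992) showed how to recover the randomness that his procedure discards. Maintaining the exact conditional law of a state after a rejection is the principle of the randomness recycler (Fill and Huber 2000). We maintain such a law simultaneously for all $\theta$. The idea that slow entropy growth forces approximate shift invariance comes from random walks (Kaimanovich and Vershik 1983; Benjamini et al. 2015). What we add is the harmonic withdrawal, the bound on its entropy cost, and the cascade.

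Exact conditional inference (Cox 1958) and co-sufficient sampling (see Barber and Janson 2022) use sufficiency to resample labels at the *observed* covariates. Sample amplification (Axelrod et al. 2020) enlarges a sample with nonzero total variation error. Bias correction (Firth 1993; Lin et al. 2024) improves estimates, but sampling from the corrected model is still subject to Remark 1. KWIK learning (Li et al. 2008) and selective regression (Kalai and Kanade 2021) allow abstention and ask for approximately correct predictions.

## C Proofs for Section 2

### C.1 One reservoir

Fix $N$ and $z$. Write $P=P_N$, $\chi=\chi_N(z)$, $p_y=p_\theta(y\mid z)$ and $\phi_y=\phi(z,y)$. Define
$$a(u)=\Big(\sum_y\frac{p_y}{P(u+\phi_y)}\Big)^{-1},\qquad \bar a(u)=\sum_yp_yP(u+\phi_y).$$
Thus $\sum_ua(u)=1-\chi$ and $\sum_u\bar a(u)=1$. For $s$ in the support of $P$, let
$$v_y(s)=\frac{a(s-\phi_y)}{P(s)},\qquad w(s)=\sum_yp_yv_y(s).$$

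**Proof of Lemma 1.** For part 1,
$$\Pr(T+\phi(x,Y)=s)\propto e^{\langle\theta,s\rangle}\sum_yN(s-\phi(x,y)).$$

For part 2, the factors $e^{\langle\theta,\phi_y\rangle}$ cancel in the ratio $p_y/P(u+\phi_y)$. Hence $a(u)\propto A(u)e^{\langle\theta,u\rangle}$, and
$$\frac{A(s-\phi_y)}{N(s)}=p_yv_y(s).\tag{2}$$
The probability of returning $y$ and moving to state $u$ is therefore
$$P(u+\phi_y)\,cp_yv_y(u+\phi_y)=c\,p_y\,a(u).$$
This gives the return probability and the conditional law $P_A$. Finally,
$$\Pr(T=s,\ \text{return }\bot)=P(s)\frac{N'(s)}{N(s)}\propto N'(s)e^{\langle\theta,s\rangle}.\qquad\square$$

We will use the following identity twice:
$$\mathbb E_P(w-1)^2\le\sum_yp_y\,\mathbb E_P(v_y-1)^2=\chi.\tag{3}$$
The inequality is Jensen's. The middle expression equals
$$\sum_u\ \sum_{y:\,P(u+\phi_y)>0}p_y\frac{(a(u)-P(u+\phi_y))^2}{P(u+\phi_y)}.$$
If $a(u)>0$, expanding the square shows that the inner sum is $a(u)-2a(u)+\bar a(u)$. If $a(u)=0$, it is $\bar a(u)$. In both cases it is $\bar a(u)-a(u)$, which sums to $\chi$.

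**Proof of Lemma 2.** For a deposit, the new state $T+\phi(x,Y)$ has conditional entropy $\operatorname{Ent}(P)$ given $Y$. The entropy therefore increases by $\iota_N(x)$. A deposit adds independent noise to $T$, so data processing shows that no $\iota_N(z)$ increases.

For a withdrawal, the failure probability is $f=1-c(1-\chi)\ge3/4$, and the law after failure is $R=P(1-cw)/f$. The contribution of failure to the expected new entropy is
$$f\operatorname{Ent}(R)=\operatorname{Ent}(P)+c\sum_sP(s)w(s)\log P(s)-f\,\mathrm{KL}(R\|P).$$
A geometric mean is at least the corresponding harmonic mean, so
$$\sum_sP(s)w(s)\log P(s)=\sum_ua(u)\sum_yp_y\log P(u+\phi_y)\ge\sum_ua(u)\log a(u).$$
The contribution of success is
$$-c\sum_ua(u)\log a(u)+c(1-\chi)\log(1-\chi).$$
Now $(1-\chi)\log(1-\chi)\ge-\chi$. Bounding KL divergence by chi-square divergence and applying (3) gives
$$f\,\mathrm{KL}(R\|P)\le c^2\operatorname{Var}_P(w)/f\le c\chi.$$
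The two contributions therefore sum to at least $\operatorname{Ent}(P)-2c\chi$. $\square$

**Proof of Lemma 3.** We use the refined Pinsker inequality of Ordentlich and Weinberger (2005). For $q\in[0,1]$ and $r\in(0,1)$, it states that the binary KL divergence satisfies
$$\mathrm{kl}(q,r)\ge\frac{\log((1-r)/r)}{1-2r}(q-r)^2,$$
where the coefficient is $2$ at $r=1/2$. If $r=\mu(\xi)$ with $|\xi|\le B$, this gives
$$\frac{(q-r)^2}{r(1-r)}\le\frac{2\sinh\xi}{\xi}\,\mathrm{kl}(q,r)\le\kappa\,\mathrm{kl}(q,r).\tag{4}$$

Let $b_y>0$ have arithmetic mean $\bar b$ and harmonic mean $\underline b$ under the weights $p_y$. Then
$$\bar b-\underline b=\underline b\sum_{y<y'}p_yp_{y'}\frac{(b_y-b_{y'})^2}{b_yb_{y'}}\le\sum_{y<y'}\frac{p_yp_{y'}(b_y-b_{y'})^2}{p_yb_{y'}+p_{y'}b_y},$$
because $1/\underline b\ge p_y/b_y+p_{y'}/b_{y'}$. The resulting inequality extends by continuity to $b_y\ge0$, with $0/0=0$.

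Apply it with $b_y=P(u+\phi_y)$ and sum over $u$. In the term for $(y,y')$, substitute $s=u+\phi_y+\phi_{y'}$. With $P^y(s)=P(s-\phi_y)$, we obtain
$$\chi\le\sum_{y<y'}\sum_s\frac{p_yp_{y'}\big(P^y(s)-P^{y'}(s)\big)^2}{p_yP^y(s)+p_{y'}P^{y'}(s)}.\tag{5}$$

Fix a pair. Set $r=p_y/(p_y+p_{y'})$, $R=rP^y+(1-r)P^{y'}$ and $q(s)=rP^y(s)/R(s)$. By (4), the contribution of this pair to (5) is
$$
\begin{aligned}
(p_y+p_{y'})\,\mathbb E_R\frac{(q-r)^2}{r(1-r)}
&\le\kappa(p_y+p_{y'})\,\mathbb E_R\,\mathrm{kl}(q,r)\\
&=\kappa\big[p_y\mathrm{KL}(P^y\|R)+p_{y'}\mathrm{KL}(P^{y'}\|R)\big].
\end{aligned}
$$
The mixture $R$ minimizes the last expression over all distributions. We may thus replace it by $\bar P=\sum_yp_yP^y$. Each label belongs to $K-1$ pairs, and $\sum_yp_y\mathrm{KL}(P^y\|\bar P)=\iota_N(z)$. $\square$

### C.2 The cascade

**Proof of Theorem 4.** The *record* at any time consists of the schedule $(G_{t,j})$, the covariates and queries used so far, and all return values so far. It determines every weight function $N_j$. By Lemma 1 and induction, the states are independent given the record, with laws $P_{N_j}$.

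*Exactness.* Fix all covariates, queries and the schedule. If the algorithm stops in Step 2, nothing is answered. Otherwise, observe that each $N_j$ depends on past withdrawals only through their pattern of successes and failures. It does not depend on which labels were returned. By Lemma 1, the probability of any full sequence of return values is
$$F_\theta(\text{pattern})\prod_{t\in\mathcal A}p_\theta(\hat y_t\mid z_t)$$
for some function $F_\theta$. Summing over schedules and over patterns with answered set $\mathcal A$ proves exactness.

*Removing the sample limit.* The total number of deposits is a sum of independent $[0,1]$-valued variables and has mean at most $n/2$. By Chernoff's bound, it exceeds $n$ with probability at most $e^{-n/6}$. At this additive cost, we may give the algorithm an infinite i.i.d. sample and omit the test in Step 2.

Each reservoir still receives at most $\max\{m,n/2\}\le n$ deposits. A deposit widens the support of $N_j$ by at most $2M$ in each coordinate, and a withdrawal never widens it. Hence
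$$0\le\operatorname{Ent}(P_{N_j})\le L\quad\text{at all times}.\tag{6}$$

*Spoiled queries.* Let $\chi_{t,j}$ and $\iota_{t,j}$ refer to reservoir $j$ just after the deposits of round $t$. Put $\bar\iota_{t,j}=\mathbb E_{x\sim\mathcal D}\,\iota_{t,j}(x)$.

Set $\tau_t=0$ if $\Delta(z_t)>B$. Otherwise let $\tau_t$ be the first $j$ with $\chi_{t,j}(z_t)>1/2$, or $\infty$ if there is none. Call query $t$ *spoiled* if $\tau_t=0$, or if $\tau_t$ is finite and the query reaches reservoir $\tau_t$. Let $b\le m$ be the expected number of spoiled queries.

Put $\lambda=1-c/2$. Condition on $z_t$ and on the record after the deposits of round $t$. If $\tau_t\ge j$, Lemma 1 shows that the query fails at the first $j-1$ reservoirs with probability at most $\lambda^{j-1}$. The expected number of abstentions is therefore at most
$$b+m\lambda^J\le b+m/n.\tag{7}$$
Define
$$U_j=\sum_t\mathbb E\big[\chi_{t,j}(z_t)\,\mathbf 1\{\tau_t\ge j,\ \text{query }t\text{ reaches }j\}\big].$$
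A query spoiled at reservoir $j$ contributes more than $1/2$ to the sum defining $U_j$. With $\beta=\mathcal Q(\Delta>B)$, we get
$$b\le\beta m+2\sum_jU_j.\tag{8}$$
Since $z_t$ is independent of the preceding record, Lemma 3 and $d\mathcal Q/d\mathcal D\le W$ give
$$U_j\le\lambda^{j-1}K\kappa W\sum_t\mathbb E\,\bar\iota_{t,j}.\tag{9}$$

*Entropy balance.* Let $\Gamma_j$ be the expected total entropy added to reservoir $j$ by deposits. By Lemma 2, each deposit adds the current value of $\bar\iota$ in expectation, and deposits cannot increase that value.

If $r_j\ge1$, round $t$ therefore adds at least $\lfloor r_j\rfloor\mathbb E\bar\iota_{t,j}$. If $r_j<1$, it adds at least $r_j\mathbb E\bar\iota_{t,j}$, because $G_{t,j}$ is independent of the weights at the start of that round. In both cases,
$$\Gamma_j\ge\frac{r_j}2\sum_t\mathbb E\,\bar\iota_{t,j}.\tag{10}$$

A query that reaches reservoir $j$ with $\tau_t<j$ is spoiled. Lemma 2 and $\chi\le1$ thus bound the expected total entropy removed from this reservoir by $2c(U_j+b)$. By (6),
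$$\Gamma_j\le L+2c(U_j+b).\tag{11}$$

Let $s_j=2K\kappa W\lambda^{j-1}/r_j$. Since $\lambda\le\gamma^2$,
$$s:=\sum_js_j\le\frac{4K\kappa Wm}{n(1-\gamma)^2}=\frac{256K^3\kappa Wm}{n}.\tag{12}$$
The assumption on $n$ gives $cs\le1/16$. Equations (9)–(11) give $U_j\le s_j(L+2cU_j+2cb)$, and hence $U_j\le2s_j(L+2cb)$. Substituting in (8),
$$b\le\beta m+4sL+8csb\le\beta m+4sL+b/2.$$
Therefore $b/m\le2\beta+2^{11}K^3\kappa WL/n$. Adding $1/n$ from (7) and $e^{-n/6}\le6/n$ completes the proof. $\square$

**Proof of Corollary 5.** Take $M=\lceil3n^2S/\eta\rceil$ and round $M\phi$ to the nearest integer vector. In the rounded model with parameter $\theta/M$, each logit changes by at most $S/(2M)$. Each label distribution thus changes by at most $S/M$ in total variation.

Coupling the $n$ training labels and the at most $m$ completion labels to the rounded model costs $(n+m)S/M$. In that model the completed labels are exact, and their law is within $mS/M$ of the true product law. The total error is at most $3nS/M\le\eta$.

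Logit gaps increase by at most $1$, and replacing $B$ by $B+1$ multiplies $\kappa$ by at most $e$. Theorem 4 therefore applies to the rounded model. The coupling changes the abstention rate by at most $nS/M\le1/n$. $\square$

## D Proofs for Section 3

Let $m=1$. Given the training sample and the schedule, CASH defines a distribution $\hat\pi(\cdot\mid z)$ on the labels and $\bot$. Its squared Hellinger distance from the true law is
$$D(z)=\hat\pi(\bot\mid z)+\sum_y\Big(\sqrt{\hat\pi(y\mid z)}-\sqrt{p_\theta(y\mid z)}\Big)^2.$$

**Lemma 9.** *If $\Delta\le B$ almost surely under $\mathcal D$, and $z\sim\mathcal D$ is independent of the sample and the schedule, then $\mathbb ED(z)\le2^9K^2\kappa L/n$.*

**Proof.** Since $D\le2$, removing the sample limit costs at most $2e^{-n/6}$. Let $v_{j,y}$ and $w_j$ be the quantities of Appendix C.1 evaluated at the state of reservoir $j$. Define
$$g_j=\sqrt{(1-c)(1-cw_j)},\qquad e_j=c\sum_yp_y\sqrt{v_{j,y}},\qquad \delta_j=1-g_j-e_j.$$
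Then $g_j\le\sqrt{1-c}\le\lambda$, and
$$2\delta_j=c\sum_yp_y(\sqrt{v_{j,y}}-1)^2+\big(\sqrt{1-cw_j}-\sqrt{1-c}\big)^2\ge0.$$
The first square is at most $(v_{j,y}-1)^2$, and the second is at most $c^2(w_j-1)^2/(1-c)$. By (3), $\mathbb E\delta_j\le c\,\mathbb E\chi_{1,j}(z)$.

By (2),
$$\hat\pi(y\mid z)=\sum_jcp_yv_{j,y}\prod_{i<j}(1-cw_i).$$
Also $p_y\ge\sum_jcp_y(1-c)^{j-1}$. Cauchy–Schwarz and telescoping give
$$\frac{D(z)}2=1-\sum_y\sqrt{\hat\pi(y\mid z)p_y}\le1-\sum_je_j\prod_{i<j}g_i=\sum_j\delta_j\prod_{i<j}g_i+\prod_{i\le J}g_i.$$

No withdrawal precedes the only query, so $\Gamma_j\le L$. Lemma 3 and (10) then give $\lambda^{j-1}\mathbb E\chi_{1,j}(z)\le s_jL$, with $W=m=1$. Neither (10) nor (12) used the lower bound on $n$ in Theorem 4. We conclude that
$$\mathbb ED(z)\le2csL+2\lambda^J+2e^{-n/6}\le\frac{256K^2\kappa L+14}n.\qquad\square$$

**Proof of Theorem 6.** *Exactness.* Condition on the demonstrations up to and including their step-$h$ contexts, and on the learner's episode up to and including its context $z_h$. The latter depends only on earlier demonstration steps and independent randomness. The demonstrated actions at step $h$ are therefore still independent, with their model laws.

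By exactness of CASH, the learner's completed action has conditional law $p_{\theta_h}(\cdot\mid z_h)$. Induction on $h$ shows that the episode has the expert's law.

*Probability of asking.* Fix the demonstrations and schedules, and hence the kernels $\hat\pi_h$. Draw an independent expert episode $(z_h,Y_h)_{h\le H}$. Define
$$\rho_h=\frac{\hat\pi_h(Y_h\mid z_h)}{p_{\theta_h}(Y_h\mid z_h)},\qquad \Lambda_h=\prod_{i\le h}\rho_i,\qquad\Lambda_0=1.$$
The environment's transition laws cancel in the likelihood ratio, so the learner never abstains with probability $\mathbb E\Lambda_H$.

Let $\psi(\Lambda)=\Lambda/(1+\Lambda)$. For $\sigma=\psi(\Lambda)$ and $\rho\ge0$,
$$\psi(\Lambda\rho)-\psi(\Lambda)=\sigma(1-\sigma)(\rho-1)-\frac{\sigma^2(1-\sigma)(\rho-1)^2}{1-\sigma+\sigma\rho}.$$
Since $1-\sigma+\sigma\rho\ge\sigma(1-\sigma)(1+\rho)$, the last fraction is at most $(\rho-1)^2/(1+\rho)\le2(\sqrt\rho-1)^2$.

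Given the past and $z_h$, the mean of $\rho_h$ is $1-\hat\pi_h(\bot\mid z_h)$. The conditional expected decrease of $\psi$ at step $h$ is thus at most $2D_h(z_h)$, where $D_h$ is the distance $D$ for $\hat\pi_h$. By concavity, $\psi(\Lambda)\le\frac12+\frac14(\Lambda-1)$. Hence
$$\frac12-2\sum_h\mathbb ED_h(z_h)\le\mathbb E\psi(\Lambda_H)\le\frac12-\frac14(1-\mathbb E\Lambda_H).$$
The probability of asking is therefore at most $8\sum_h\mathbb ED_h(z_h)$.

Now average over the demonstrations and schedules. The context $z_h$ is independent of them and has the law of a demonstrated step-$h$ context. Lemma 9 bounds the result by $\delta$, proving part 1.

The two learners can be coupled until the first abstention, and returns lie in $[0,H]$. This proves part 2. $\square$

## E Proofs for Section 4

**Proof of Lemma 7.** For $o\in\{0,1\}$, define
$$a_o(s)=\sum_{y:\ \sum_iy_ix_i=s}\Pr(\hat y_t=o\mid y).$$
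These numbers do not depend on $\theta$. Exactness gives $\Pr_\theta(\hat y_t=1)=e^{\langle\theta,z_t\rangle}\Pr_\theta(\hat y_t=0)$. Clearing the common normalizer,
$$\sum_sa_1(s)e^{\langle\theta,s\rangle}=\sum_sa_0(s)e^{\langle\theta,s+z_t\rangle}\quad\text{for all }\theta.$$
Distinct exponentials are linearly independent, so $a_1(s+z_t)=a_0(s)$ for every $s$. If an answer is possible at the subset sum $s$, then $s+z_t$ or $s-z_t$ is also a subset sum. $\square$

**Proof of Theorem 8.** *The first bound.* Let $\mathcal D$ be the point mass at the basis vector $e_1$, and compare $\theta=0$ with $\theta=e_1$. Put $\omega=\mathrm{kl}(1/2,\mu(1))>0$. The KL divergence between the two training samples is $n\omega$. By exactness and the chain rule, the divergence between the outputs is at least $\omega\,\mathbb E_0|\mathcal A|$. Data processing gives $\mathbb E_0|\mathcal A|\le n$.

*The instance for the second bound.* Set
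$$k_0=\frac{\kappa d\log(dM)}{100},\qquad \alpha=\min\Big\{1,\frac{k_0}{8n}\Big\},\qquad\theta=-Be_1,\qquad p=\mu(-B).$$
With probability $\alpha$, a point is *active*: its first coordinate is $1$ and its other coordinates are independent and uniform on $\{-M,\dots,M\}$. Otherwise it is $0$.

Fix a query $z=z_t$ and condition on its being active. By Markov's inequality, each of the following events fails with probability at most $1/8$:

- there are at most $k_0$ active training points;
- at most $pk_0$ active training points have label $1$.

Suppose both events hold and the query can be answered. Apply Lemma 7. The first coordinate shows that $y'$ has at most $pk_0+1$ active positive labels. Hence
$$z=\sum_{i\in U}x_i-\sum_{i\in V}x_i\tag{13}$$
for disjoint sets $U,V$ of active indices, each of size at most $pk_0+1$.

Condition now only on the set of active indices, assumed to have size at most $k_0$. We show that a relation (13) exists with probability at most $1/4$. Write $j=|U|+|V|$.

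*Short relations.* There are at most $(2k_0+1)^{d^{1/3}}$ pairs with $j\le d^{1/3}$. Each satisfies (13) with probability at most $(2M+1)^{-(d-1)}$. Since $\kappa\le2e^{\sqrt d}$, we have $2k_0+1\le(2M+1)^{C\sqrt d}$ for an absolute constant $C$. The total probability is at most
$$(2M+1)^{Cd^{5/6}-(d-1)}\le1/8$$
for large $d$.

*Long relations.* In each of the last $d-1$ coordinates, (13) requires a sum of $j+1$ independent symmetric uniform variables to vanish. The theorem of Erdős (1945) states that a sum of $\ell$ nonzero numbers with independent uniform signs takes any fixed value with probability at most
$$2^{-\ell}\binom{\ell}{\lfloor\ell/2\rfloor}\le(\ell+1)^{-1/2}.$$
Here the number $\ell$ of nonzero terms is binomial, with $j+1$ trials and success probability at least $2/3$. Thus $\mathbb E(\ell+1)^{-1}\le2/j$. For $j>d^{1/3}$, Jensen's inequality bounds the probability in one coordinate by
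$$\min\Big\{\frac1{2M+1},\sqrt{\frac2j}\Big\}\le(dM)^{-1/12},$$
where we bounded the minimum by the geometric mean.

The number of subsets of active indices of size at most $pk_0+1$ is at most
$$e^{B(pk_0+1)}(1+e^{-B})^{k_0}\le\exp\big(B+k_0(1+B)e^{-B}\big)\le\exp(B+3k_0/\kappa).$$
The last step uses $\kappa(1+B)e^{-B}=(1+1/B)(1-e^{-2B})\le3$. The total probability of a long relation is therefore at most
$$\exp\Big(2\sqrt d+\frac{6}{100}\,d\log(dM)-\frac{d-1}{12}\log(dM)\Big)\le\frac18$$
for large $d$.

An active query is thus unanswered with probability at least $1-\frac18-\frac18-\frac14=\frac12$. The abstention rate is at least $\alpha/2$. $\square$
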